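# A Short Proof of Optimality for Iterative Programming of Noisy Binary Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy memory cell can be read after it is programmed, and programmed again if it is wrong. Horovitz, Yaakobi, En Gad, and Bruck asked how to assign retry limits to cells so as to maximize capacity when the average and the maximum number of attempts are bounded. They showed that it is optimal to give the largest permitted limit to as many cells as the budget allows and to leave the others unused. This holds for the binary symmetric channel with error probabilities at most $1/2$, for the binary erasure channel with nonincreasing erasure probabilities, and for a variant of the former in which the last attempt may mark a failure. We prove all these cases by one erasure argument, with no calculus and no estimate of the entropy function. The argument also proves the monotonicity conjectured for the $Z$ channel in the 2019 preprint of their paper.

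## I. Introduction

Writing to a memory cell does not always succeed. If the writer can inspect the cell and try again, reliability can be bought with time. A designer with a fixed time budget must then choose between writing many cells roughly and writing fewer cells carefully.

Rewritable channels with continuous alphabets were studied by Lastras-Montaño et al. [1], and discrete ones by Bunte and Lapidoth [2], [3]. We follow the formulation of Horovitz, Yaakobi, En Gad, and Bruck [4]. There, each cell is assigned a limit of at most $T$ attempts, and the average number of attempts per cell may not exceed $D$. Let $\mathcal C_t$ and $D_t$ be the capacity and the expected number of attempts of a cell with limit $t$. The main result of [4] is that the largest capacity per cell is

$$F(D,T)=\min\{1,\,D/D_T\}\;\mathcal C_T \tag{1}$$

in each of the following settings:

- the binary symmetric channel (BSC) with a fixed error probability $p\le 1/2$, and the binary erasure channel (BEC) with a fixed erasure probability [4, Cor. 5];
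- the BSC whose successive attempts have arbitrary error probabilities $p_i\le 1/2$, and the BEC with $p_1\ge p_2\ge\cdots$ [4, Cors. 12 and 15];
- the BSC with fixed $p\le1/2$, where the last attempt may write a question mark [4, Cor. 18].

The case of the BSC with fixed $p$ is credited in [4] to [2, Prop. 5].

The work lies in showing that the *normalized capacity* $\mathcal C_t/D_t$ does not decrease with $t$. In [4] this is done separately for each setting, starting from capacity formulas. With $h$ the binary entropy function, those proofs use the monotonicity of $(1-h(x))/(1-x)$ and the inequality $(1+x)(1-h(x))\le 1-h(x/2)$ on $[0,1/2]$, both stated without proof. They also use two algebraic derivations for the BEC and a second-derivative computation for the question-mark model.

We replace all of these with one observation: *a cell with limit $t$ can be imitated by a cell with limit $T$ whose content is kept with probability at most $D_t/D_T$ and is otherwise overwritten by noise.* Hence $\mathcal C_t\le (D_t/D_T)\,\mathcal C_T$. Capacity formulas are needed only to write out the answer.

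The tools are standard. Splitting off an input-independent part of a channel is Doeblin's minorization, whose link to erasure channels and information contraction is described in [7], [8]. The final averaging step, Lemma 1, is the one used in [4]. Our contribution is to compare retry limits by means of this splitting.

Statement numbers and comparisons refer to the preprint [4], which has later versions [5], [6]. We have not had access to the full texts of [2], [3], [5], [6], and we claim no priority for the statements about the $Z$ channel.

Section II gives the model and the two lemmas on which everything rests. Sections III, IV, and V apply them to the three settings above, which proves the main result. Section VI treats the $Z$ channel, and Section VII concludes.

## II. Definitions and Basic Properties

Each cell is to store one bit. The $i$-th attempt on a cell, if it is reached, fails with probability $p_i$. A failure leaves the opposite bit in the BSC and the symbol "?" in the BEC. As in the results listed above, we assume that $p_i\le 1/2$ for all $i$ for the BSC, and that $p_1\ge p_2\ge\cdots$ for the BEC. If every $p_i$ equals $1$, nothing can be stored, so we exclude this case.

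For $t\in\{0,1,\dots,\infty\}$, the scheme $PS_t$ stops at the first success or after $t$ attempts. (The index $\infty$ is written $-1$ in [4].) Put

$$Q_0=1,\qquad Q_t=p_1\cdots p_t,\qquad Q_\infty=0,\qquad D_t=\sum_{0\le i<t}Q_i .$$

Attempt $i+1$ is needed with probability $Q_i$, so $D_t$ is the expected number of attempts, or *average delay*, of $PS_t$. Since $Q_t$ tends to zero geometrically, $1=D_1\le D_2\le\dots\le D_\infty<\infty$.

Let $\mathcal C_t$ be the capacity of the channel from the intended bit to the final state of the cell. For $t\ge1$, this is a BSC or a BEC with parameter $Q_t$. An unused cell has $\mathcal C_0=D_0=0$.

A *programming scheme* divides the cells into finitely many groups, with fractions $\beta_j$ summing to $1$, and applies $PS_{t_j}$ to group $j$. Its capacity is $\sum_j\beta_j\mathcal C_{t_j}$ and its average delay is $\sum_j\beta_jD_{t_j}$.

**Problem 1.** *Given $0\le D<\infty$ and $T$, find the largest capacity $F(D,T)$ of a programming scheme with all $t_j\le T$ and average delay at most $D$.*

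Since $F(D,0)=0$, we take $1\le T\le\infty$. For $t\ge 1$, let $PS_t(D)$ be the scheme that applies $PS_t$ to a fraction $\min\{1,D/D_t\}$ of the cells and leaves the rest unused.

**Lemma 1.** *Suppose that*

$$\mathcal C_t\le \frac{D_t}{D_T}\,\mathcal C_T\qquad\text{for all }1\le t\le T. \tag{2}$$

*Then (1) holds and $PS_T(D)$ is optimal.*

*Proof.* The inequality also holds for $t=0$. Averaging it over the groups shows that a feasible scheme with average delay $d$ has capacity at most $(d/D_T)\,\mathcal C_T$. We have $d\le\min\{D,D_T\}$, and $PS_T(D)$ attains the resulting bound. ∎

To prove (2), we use the fact that revealing a coin $B$ independent of the input $X$ cannot reduce information:

$$I(X;Y)\le I(X;Y,B)=I(X;Y\mid B). \tag{3}$$

Fix the distribution of a *noise symbol* $N$. For $0\le s\le1$, let $W_s$ be the channel that copies its input with probability $s$ and otherwise outputs an independent sample of $N$. In every model below, $PS_t$ with $t\ge1$ produces a channel $W_{s_t}$, and the distribution of $N$ does not depend on $t$.

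**Table I.** The programmed cell as a channel $W_{s_t}$.

| Model | Noise symbol $N$ | $s_t$ |
|---|---|---|
| BSC | a uniform bit | $1-2Q_t$ |
| BEC | ? | $1-Q_t$ |
| BSC whose last attempt writes "?" (Section V) | ? | $1-Q_{t-1}$ |
| $Z$ channel (Section VI) | $1$ | $1-Q_t$ |

The factor $2$ in the first row appears because a uniform bit is wrong half of the time.

**Lemma 2.** *Suppose that $s_t/D_t$ is nondecreasing for $t\ge1$. Let $Y_t$ be the output of $W_{s_t}$ on an input $X$ with any distribution. Then, for $1\le t\le T$,*

$$I(X;Y_t)\le \frac{D_t}{D_T}\,I(X;Y_T).$$

*In particular, (2) holds.*

*Proof.* By hypothesis, $s_t=\lambda s_T$ for some $0\le\lambda\le D_t/D_T\le1$. Toss an independent coin $B$ with $\Pr(B=1)=\lambda$. Let $Y=Y_T$ if $B=1$, and let $Y$ be a fresh sample of $N$ otherwise. The channel from $X$ to $Y$ is $W_{\lambda s_T}=W_{s_t}$. By (3),

$$I(X;Y_t)=I(X;Y)\le I(X;Y\mid B)=\lambda\, I(X;Y_T).$$

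Maximizing over the distribution of $X$ gives (2). ∎

It remains to check that $s_t/D_t$ is nondecreasing in each model. It suffices to do so for finite $t$, because the value at $t=\infty$ is the limit.

## III. The BSC and the BEC

In this section $p_i=p$ for all $i$, so $D_t=(1-p^t)/(1-p)$, with $p^\infty=0$.

**Theorem 3.** *Inequality (2) holds for the BSC with $p\le 1/2$ and for the BEC with $p<1$.*

*Proof.* For the BEC, $s_t/D_t=1-p$. For the BSC, $s_t/D_t=1-p-p^t/D_t$. Both are nondecreasing, so Lemma 2 applies. ∎

**Corollary 4** ([4, Cor. 5]). *For these channels $PS_T(D)$ is optimal. With $D'=\min\{D,D_T\}$,*

$$F(D,T)=\begin{cases}D'(1-p)\,\dfrac{1-h(p^T)}{1-p^T}&\text{for the BSC},\\[2mm] D'(1-p)&\text{for the BEC}.\end{cases}$$

*For $T=\infty$, both values are $D'(1-p)$. For the BEC, every $PS_t(D)$ with $t\le T$ and $D_t\ge D'$ is also optimal.*

*Proof.* Apply Lemma 1 and substitute $\mathcal C_T=1-h(p^T)$ or $\mathcal C_T=1-p^T$. For the BEC, $PS_t(D)$ has capacity $(1-p)\min\{D,D_t\}$, which equals $(1-p)D'$ when $D'\le D_t\le D_T$. ∎

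## IV. Different Error Probabilities

We now let the failure probability depend on the attempt.

**Theorem 5.** *Inequality (2) holds for the BSC with arbitrary $p_i\le1/2$, and for the BEC with $p_1\ge p_2\ge\cdots$ not all equal to $1$.*

*Proof.* For the BSC, $s_{t+1}-s_t=2Q_t(1-p_{t+1})\ge Q_t$. Since $s_t\le 1\le D_t$,

$$\frac{s_{t+1}}{D_{t+1}}\ \ge\ \frac{s_t+Q_t}{D_t+Q_t}\ \ge\ \frac{s_t}{D_t}. \tag{4}$$

For the BEC,

$$\frac{s_t}{D_t}=\frac{\sum_{i=1}^{t}Q_{i-1}(1-p_i)}{\sum_{i=1}^{t}Q_{i-1}}$$

is a running weighted average of the nondecreasing sequence $1-p_i$, so it is nondecreasing. Lemma 2 applies in both cases. ∎

Lemma 1 now gives the solution.

**Corollary 6** ([4, Cors. 12 and 15]). *Under the assumptions of Theorem 5, $PS_T(D)$ is optimal and (1) holds, with $\mathcal C_T=1-h(Q_T)$ for the BSC and $\mathcal C_T=1-Q_T$ for the BEC.*

## V. Combined Programming Schemes

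Consider the BSC with $p_i\le1/2$. The scheme $PS_{q,t}$ differs from $PS_t$ only in attempt $t$. If that attempt is reached, it is an ordinary attempt with probability $q$, and otherwise it writes "?". The average delay is still $D_t$. Denote the capacity by $\mathcal C_{q,t}$. For $t=\infty$ there is no last attempt, and we read $Q_{t-1}$ as $0$.

Each group of cells may choose its own $q$. As $q$ does not affect the delay, this is Problem 1 with $\mathcal C_t=\max_q\mathcal C_{q,t}$.

**Theorem 7.** *In the combined model with $p_i\le 1/2$, we have $\mathcal C_t=\max\{\mathcal C_{0,t},\mathcal C_{1,t}\}$ for $t\ge 1$, and (2) holds.*

*Proof.* The coin that decides the type of the last attempt can be tossed in advance. Revealing it and using (3) gives $\mathcal C_{q,t}\le q\,\mathcal C_{1,t}+(1-q)\,\mathcal C_{0,t}$, which proves the first claim.

The sequence $\mathcal C_{1,t}$ satisfies (2) by Theorem 5. For $q=0$, the cell is erased exactly when the first $t-1$ attempts fail, so $s_t=1-Q_{t-1}$. Then $s_{t+1}-s_t=Q_{t-1}(1-p_t)\ge Q_t$. Thus (4) applies again, and $\mathcal C_{0,t}$ satisfies (2) by Lemma 2. The maximum of two sequences satisfying (2) also satisfies it. ∎

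By Lemma 1 we obtain the following result, whose case $p_i=p$ is [4, Cor. 18].

**Corollary 8.** *In the combined model with $p_i\le1/2$,*

$$F(D,T)=\min\{1,D/D_T\}\cdot\max\{1-Q_{T-1},\ 1-h(Q_T)\}.$$

*This value is attained by applying the better of $PS_{0,T}$ and $PS_{1,T}$ to a fraction $\min\{1,D/D_T\}$ of the cells.*

This completes the proof of (1) in all three settings.

## VI. The $Z$ Channel

In the $Z$ channel, writing a $1$ always succeeds. The $i$-th attempt to write a $0$ leaves a $1$ with probability $p_i$. We assume that $p_1\ge p_2\ge\cdots$, not all equal to $1$; the probabilities in [4] are constant.

The delay now depends on the probability $\alpha$ that the intended bit is $1$. With $D_t$ as in Section II, the average delay of $PS_t$ for $t\ge1$ is

$$D_t(\alpha)=\alpha+(1-\alpha)D_t .$$

Let $\mathcal C_t(\alpha)=I(X;Y_t)$ for this input distribution, and set $\mathcal C_0(\alpha)=D_0(\alpha)=0$. In Problem 1, group $j$ now chooses both $t_j$ and $\alpha_j$.

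**Theorem 9.** *Under these assumptions, for every $\alpha\in[0,1]$ and $1\le t\le T$,*

$$\frac{\mathcal C_t(\alpha)}{D_t(\alpha)}\le\frac{\mathcal C_T(\alpha)}{D_T(\alpha)}.$$

*Proof.* The numbers $s_t$ are those of the BEC, so $s_t/D_t$ is nondecreasing by the proof of Theorem 5. Lemma 2 gives $\mathcal C_t(\alpha)\le\theta\,\mathcal C_T(\alpha)$, where $\theta=D_t/D_T\le1$. Also, $D_t(\alpha)=\alpha+\theta(1-\alpha)D_T\ge\theta D_T(\alpha)$. Dividing proves the claim. ∎

It follows that $\overline{\mathcal C}_t=\max_\alpha \mathcal C_t(\alpha)/D_t(\alpha)$ is nondecreasing in $t$, as conjectured in [4, Sec. IV].

**Corollary 10.** *Under the same assumptions,*

$$F(D,T)=\max_{0\le\alpha\le1}\ \min\Big\{1,\frac{D}{D_T(\alpha)}\Big\}\,\mathcal C_T(\alpha).$$

*Proof.* For each $\alpha$, the expression is attained by applying $PS_T$ to a fraction $\min\{1,D/D_T(\alpha)\}$ of the cells.

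Conversely, take a feasible scheme and put $\gamma_j=\beta_jD_{t_j}(\alpha_j)/D_T(\alpha_j)\le\beta_j$ and $\gamma=\sum_j\gamma_j\le1$. If $\gamma=0$, no cell is used. Otherwise let $\alpha=\sum_j\gamma_j\alpha_j/\gamma$. Mutual information is concave in the input distribution [9, Thm. 2.7.4], so Theorem 9 gives

$$\sum_j\beta_j\mathcal C_{t_j}(\alpha_j)\le\sum_j\gamma_j\mathcal C_T(\alpha_j)\le\gamma\,\mathcal C_T(\alpha).$$

The average delay is $\sum_j\gamma_jD_T(\alpha_j)=\gamma D_T(\alpha)\le D$. Hence $\gamma\le\min\{1,D/D_T(\alpha)\}$. ∎

**Remark 11.** Let $\alpha^*$ maximize $\mathcal C_T(\alpha)/D_T(\alpha)$. In view of Theorem 9, the formula in [4, Cor. 8] reads $F(D,T)=\min\{D,D_T(\alpha^*)\}\,\overline{\mathcal C}_T$. Corollary 10 confirms it for $D\le D_T(\alpha^*)$, but it can fail for larger $D$.

Take $p_i=1/2$, $T=\infty$, and $D=3/2$. Then $\mathcal C_T(\alpha)=h(\alpha)$ and $D_T(\alpha)=2-\alpha$, so the choice $\alpha=1/2$ gives $F(D,T)=1$. However, $h(\alpha)/(2-\alpha)$ has positive derivative at $1/2$. Thus $\alpha^*\ne1/2$, and that formula gives at most $h(\alpha^*)<1$.

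## VII. Conclusion

In each model considered here, a programmed cell holds either a copy of the intended bit or independent noise. Under the stated assumptions on the $p_i$, the probability of a copy divided by the average delay does not decrease with the retry limit. One coin toss transfers this property to capacity, and the optimal scheme follows by averaging. As in [4], optimality is within the class of schemes that assign a retry limit to each cell in advance.

## References

[1] L. Lastras-Montaño, M. Franceschini, T. Mittelholzer, and M. Sharma, "On the capacity of memoryless rewritable storage channels," *IEEE Trans. Inform. Theory*, vol. 60, no. 6, pp. 3178–3195, 2014.

[2] C. Bunte and A. Lapidoth, "On the storage capacity of rewritable memories," *Proc. IEEE 26th Convention of Electrical and Electronics Engineers in Israel*, pp. 402–405, 2010.

[3] C. Bunte and A. Lapidoth, "Computing the capacity of rewritable memories," *Proc. IEEE Int. Symp. Inform. Theory*, pp. 2512–2516, 2011.

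[4] M. Horovitz, E. Yaakobi, E. En Gad, and J. Bruck, "Iterative programming of noisy memory cells," arXiv:1901.03084, Jan. 2019.

[5] M. Horovitz, E. Yaakobi, E. En Gad, and J. Bruck, "Iterative programming of noisy memory cells," *Proc. IEEE Inform. Theory Workshop*, Aug. 2019.

[6] M. Horovitz, E. Yaakobi, E. En Gad, and J. Bruck, "Iterative programming of noisy memory cells," *IEEE Trans. Commun.*, vol. 70, no. 2, Feb. 2022.

[7] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," arXiv:1411.3575, 2014.

[8] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: Wiley, 1991.
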